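# Optimal Private Multi-Sampling for Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many records a differentially private algorithm needs to publish $m$ synthetic records whose joint law is within total variation distance $\alpha$ of $m$ fresh draws from an unknown density. For $s$-Hölder densities on $[0,1]^d$ that are bounded away from zero, the answer is of order $m+(\sqrt{mk_*}+k_*)/\epsilon$, where $k_*=(m/\alpha^2)^{d/(2s)}$. This holds without logarithmic factors for every $s$, $d$ and $m$, every $\epsilon\le1$, and every $\alpha$ below a constant. Our sampler satisfies pure differential privacy, and the coefficient of $m$ in its sample size is exactly one. The matching lower bound also covers approximate differential privacy.

## 1. Introduction

Synthetic data produced under differential privacy (DP) (Dwork et al., 2006) usually come with a guarantee for a prescribed family of queries. Analysts, however, also fit models, run tests and compute confidence intervals, as if the records were an independent sample from the population. To justify every such use, the *joint* law of the release must be close in total variation to that of a real sample.

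This task is called strong multi-sampling (Cheu and Nayak, 2025). Its sample complexity has been studied for finite domains and for Gaussians. Smooth densities have been a basic model for private synthetic data since Wasserman and Zhou (2010), but to our knowledge their multi-sampling complexity has not been determined, even in one dimension.

The natural approaches are costly. Let $k_*=(m/\alpha^2)^{d/(2s)}$, the number of cells needed to approximate an $s$-smooth density to accuracy $\alpha/\sqrt m$. Estimating the density to that accuracy and then sampling from the estimate takes order $mk_*/\alpha^2$ records, even without privacy. For $s\le1$ one can instead discretize and apply a finite-domain sampler, but the available guarantees again grow with the product $mk_*$.

In this paper, we show that the optimal number of records is
$$
\Theta\Big(m+\frac{\sqrt{mk_*}}{\epsilon}+\frac{k_*}{\epsilon}\Big).\tag{1}
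$$
Our sampler never learns the density to accuracy $\alpha/\sqrt m$. In each cell it draws two proposals from a rough private estimate, and then uses the data to choose between them.

**Contributions:**

- **Private selection between two proposals.** We give a general mechanism that simulates a product of local statistical models from two Laplace histograms. Unusual proposals borrow records from nearby cells, which avoids logarithmic losses.
- **An optimal sampler with leading constant one.** Under pure DP, $m+O(\min\{k_*/\epsilon^2,(\sqrt{mk_*}+k_*)/\epsilon\})$ records suffice.
- **Matching lower bounds.** All three terms of (1) are necessary. Hence, at fixed accuracy, the largest synthetic sample obtainable from $n$ records has size of order $\min\{n,(n\epsilon)^{4s/(2s+d)},(n\epsilon)^{2s/d}\}$.

**Organization:** Section 2 fixes definitions. Section 3 states the problem and develops two subroutines, `PrivCount` and `PrivSelect`. Section 4 builds the samplers and establishes their optimality. Section 5 describes limitations. Complete proofs are in Appendix A.

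**Related Work:** Raskhodnikova et al. (2021) introduced private sampling of a single record. Ghazi et al. (2023) and Iverson et al. (2025) treated Gaussians. The closest works are Cheu and Nayak (2025), who defined multi-sampling and studied finite domains and Gaussians, and Zare Moayedi et al. (2026), who studied optimal Gaussian multi-sampling. Without privacy, the problem is the sample amplification of Axelrod et al. (2024).

For smooth densities, Barber and Duchi (2014) and Lalanne et al. (2023) give private estimation rates. Boedihardjo et al. (2024) and Ding et al. (2026) construct synthetic data for Lipschitz and smooth queries. These guarantees concern an estimate or an empirical measure, rather than the joint law of the release.

Several of our tools have precedents. An inexpensive private localization step is used to retain non-private leading constants in estimation by Smith (2011), Karwa and Vadhan (2018) and Chen et al. (2026). Converting bounded unbiased estimates into coin flips is the idea of a Bernoulli factory (Keane and O'Brien, 1994), and is related to the rejection kernels of Brennan et al. (2018). Our partition is a Calderón–Zygmund stopping rule. Resampling given a noisy statistic follows Barber and Janson (2022). The untilted case of our Laplace decomposition appears in Koufogiannis et al. (2016).

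## 2. Background

### 2.1 Private Multi-Sampling

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$P(\mathcal M(x)\in E)\le e^\epsilon P(\mathcal M(x')\in E)+\delta$$
for all events $E$ and all databases $x,x'$ that differ in one record. We write $\epsilon$-DP when $\delta=0$.

Let $\mathrm{Lap}(h)$ have density $e^{-|w|/h}/(2h)$. Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to each coordinate of a statistic with $\ell_1$-sensitivity $\Delta$ gives $\epsilon$-DP. This guarantee survives post-processing. It also survives running several $\epsilon$-DP mechanisms, chosen adaptively, on disjoint batches of records.

**Definition 1** (Strong multi-sampling; Cheu and Nayak, 2025). A mechanism on $n$ records is an $(m,\alpha)$-*sampler* for a class $\mathcal F$ if, for every $f\in\mathcal F$ and $X\sim f^{\otimes n}$,
$$\mathrm{TV}\big(\mathrm{Law}(\mathcal M(X)),f^{\otimes m}\big)\le\alpha .$$
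We write $n^*(m,\alpha,\epsilon,\delta)$ for the least $n$ at which an $(\epsilon,\delta)$-DP sampler exists.

The law includes the randomness of $X$. Privacy is required for all databases.

### 2.2 Local Polynomials

Let $\sigma=s/d$ and $r=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the largest supremum norm of a derivative of order at most $r$, plus the largest $(s-r)$-Hölder seminorm of a derivative of order $r$.

For a dyadic cube $Q$, write $|Q|$ for its volume and $\|\cdot\|_Q$ for the supremum norm on $Q$. Let $\varphi_{Q,1},\dots,\varphi_{Q,R}$ be the monomials of degree at most $r$ in the coordinates that map $Q$ onto $[0,1]^d$. We extend them by zero outside $Q$, so they take values in $[0,1]$. Put
$$\mu_{Q,j}(g)=|Q|^{-1}\int\varphi_{Q,j}\,g .$$
The $L_2(Q)$ projection onto their span is $\Pi_Qg=P_Q[\mu_Q(g)]$, where $P_Q$ is a linear map on $\mathbb C^R$. Rescaling and Taylor's theorem give
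$$
\|P_Q[y]\|_Q\le C_0\|y\|_\infty,\qquad \|g-\Pi_Qg\|_Q\le C\|g\|_{C^s}|Q|^\sigma,\tag{2}
$$
where $C_0\ge1$ and $C$ depend only on $d$ and $s$.

## 3. Problem Formulation and Basic Algorithms

### 3.1 Problem Formulation

Fix $d\ge1$, $s>0$ and $0<b<1<L$. Let $\mathcal F$ consist of the probability densities on $[0,1]^d$ that satisfy

- (A.1) $\|f\|_{C^s}\le L$;
- (A.2) $f\ge b$.

Throughout, $0<\epsilon\le1$ and $0<\alpha\le1/2$. The constants $c,C$ depend only on $(d,s,L,b)$ and may change from line to line.

The subroutines use a grid of $k$ dyadic *cells* $I$, where $k$ is a power of $2^d$. They also use a precision $\rho\in(0,1]$ and an integer $N$. With $\kappa=\min\{\sigma,1/2\}$, we require
$$
k\ge k_0,\qquad k^{-\sigma}\le\rho k^{-\kappa},\qquad N\ge Ak\Big(\frac1{\rho^2}+\frac1{\rho\epsilon}\Big).\tag{3}
$$
The constants $A,k_0\ge1$ are fixed in Appendix A.1.

### 3.2 Private Counts and a Pilot Estimate

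> **Algorithm 1:** `PrivCount`$(w_1,\dots,w_K)$
>
> **Input:** a fresh batch of $2N$ records and functions $w_i\ge0$ with $\sum_iw_i\le1$.
>
> 1. Draw $N'\sim\mathrm{Poisson}(N)$ and keep the first $\min\{N',2N\}$ records.
> 2. Independently put each kept record $x$ in bin $i$ with probability $w_i(x)$, and in no bin with the remaining probability.
>
> **Output:** the bin counts plus independent $\mathrm{Lap}(2/\epsilon)$ noise.

Once the randomness of steps 1 and 2 is fixed, the count vector has sensitivity $2$. Thus `PrivCount` is $\epsilon$-DP. By Poisson thinning, the counts can be coupled with independent $\mathrm{Poisson}(N\int w_if)$ variables, with failure probability at most $P(N'>2N)\le e^{-N/3}$.

Let $v$ be the largest power of $2^d$ with $v\le k^{\kappa/(2\sigma)}$. Call the dyadic cubes made of $v$ cells *roots*. Run `PrivCount` with the weights $\varphi_{Q,j}/R$ over all roots $Q$, obtaining $Y_{Q,j}$. On each root define the *pilot*
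$$p=P_Q\big[(RY_{Q,j}/(N|Q|))_j\big].$$
If $p$ takes a value outside $[b/2,2L]$, replace it by the constant $1$.

**Lemma 2** (Pilot). *There is a constant $\gamma>0$ such that, under (3), $\|p-f\|_\infty\le\rho k^{-\gamma}$ with probability at least $1-Ck^{-\sigma}$.*

We call such a pilot *good*.

### 3.3 Private Selection Between Two Proposals

Suppose that the target law has density $e^{\ell}$ with respect to a known law $\pi$. Draw $x,x'\sim\pi$ independently and set $H=e^{\ell(x)}-e^{\ell(x')}$. If $|H|\le1$, return $x$ with probability $(1+H)/2$ and $x'$ otherwise. The result has density
$$
1+\int\big(e^{\ell(x)}-e^{\ell(x')}\big)\,\pi(dx')=e^{\ell(x)}.\tag{4}
$$
A bounded unbiased estimate of $H$ works equally well. We construct a nearly unbiased one for the following families.

**Definition 3** (Regular family). Let $0<\omega\le1$. A $(\rho,\omega)$-*regular family* specifies, for each pilot and each cell $I$, a probability measure $\pi_I$, a function $U_I\ge0$, and functions $\ell_I(x;g)$. Here $g$ ranges over complex polynomials of degree at most $r$ with $\|g\|_I<c_1\rho$. For constants $c_1,C_1>0$, we require:

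- (B.1) for real $g$, $\ell_I(\cdot;g)$ is real and $\pi_{I,g}=e^{\ell_I(\cdot;g)}\pi_I$ is a probability measure;
- (B.2) $\ell_I(x;\cdot)$ is holomorphic and $|\ell_I(x;g)|\le U_I(x)\|g\|_I/\rho$;
- (B.3) $\int U_I^2e^{c_1U_I}\,d\pi_I\le C_1\omega$.

The constants $D,T,\Gamma$ in the next algorithm are fixed in Appendix A.1.

> **Algorithm 2:** `PrivSelect`
>
> **Input:** $4N$ records and a $(\rho,\omega)$-regular family.
>
> 1. Compute the pilot $p$ from the first $2N$ records.
> 2. Independently for each cell, draw independent $x_I,x_I'\sim\pi_I$. Put $u_I=U_I(x_I)+U_I(x_I')$, $Z_I=1+u_I$ and $H_I(g)=e^{\ell_I(x_I;g)}-e^{\ell_I(x_I';g)}$.
> 3. Call a dyadic cube *light* if the average of $Z_I^2$ over its cells is at most $2D$. If some root is not light, return $p$ and $(x_I)_I$.
> 4. Starting from the roots, split every cube that is not a cell and whose children are all light. Let $Q_I$ be the final cube containing $I$, and let $V_I=k|Q_I|$.
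> 5. Run `PrivCount` on the remaining records with weights
> $$w_{I,j,l}=\frac{Z_I^2}{2DRTV_I}\,\varphi_{Q_I,j},\qquad 1\le j\le R,\quad 1\le l\le T,$$
> obtaining $Y_{I,j,l}$.
> 6. Put $N_I=NZ_I^2/(2DRTk)$, $t_I=\Gamma Z_I/(\rho N_I)$, $\zeta_I=N_I(e^{\mathrm it_I}-1)$ and
> $$\xi_{I,j,l}=(1+4t_I^2/\epsilon^2)\exp\big(\mathrm it_IY_{I,j,l}-\zeta_I\mu_{Q_I,j}(p)\big)-1 .$$
> 7. Let $c_{I,\beta}$ be the Taylor coefficients at $0$ of $G_I(z)=H_I\big(P_{Q_I}[(\log(1+z_j)/\zeta_I)_j]\big)$. Put
> $$\widehat H_I=\operatorname{Re}\sum_{|\beta|\le T}c_{I,\beta}\prod_{j=1}^R\prod_{l=1}^{\beta_j}\xi_{I,j,l}.$$
> 8. Independently set $\widehat x_I=x_I$ with probability $(1+\widehat H_I)/2$, and $\widehat x_I=x_I'$ otherwise.
>
> **Output:** $p$ and $(\widehat x_I)_I$.

**Theorem 4** (`PrivSelect` Utility). *Under (3), `PrivSelect` is well defined and $\epsilon$-DP. For $f\in\mathcal F$, conditionally on any good pilot,*
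$$
\mathrm{TV}\Big(\mathrm{Law}\big((\widehat x_I)_I\big),\ \bigotimes_I\pi_{I,\,\Pi_If-p}\Big)\le C\Big(1+\frac{\sqrt{k\omega}}{\rho}\Big)k^{-\sigma}.
$$

*Proof sketch.* The variables $\xi_{I,j,l}$ are bounded, and their means are explicit functions of the local moments of $f-p$. A good pilot makes these means polynomially small, so a Taylor expansion of constant order suffices. The remaining error comes from fitting a polynomial on $Q_I$ instead of $I$. It is small because $V_I$ has bounded moments of every order. ∎

**Remark 5.** A proposal with large $Z_I$ has a sensitive likelihood ratio and needs more records. Giving every cell enough records for the worst proposal would cost logarithmic factors. Steps 3–5 pay only for the average of $Z_I^2$. This allocation uses no privacy budget, since it depends on the data only through $p$.

## 4. Optimal Private Samplers

We apply `PrivSelect` in two ways. The first simulates the synthetic records directly. The second simulates noise that protects $m$ real records, and gives the leading constant.

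### 4.1 Direct Synthesis

Let $\pi_I$ be the law of a Poisson process on $I$ with intensity $\lambda p$, and let $\pi_{I,g}$ have intensity $\lambda(p+g)$. The union of the selected proposals then approximates a Poisson process with intensity $\lambda f$.

**Proposition 6.** *For every $m\ge1$,*
$$n^*(m,\alpha,\epsilon,0)\le C\Big(m+\frac{\sqrt{mk_*}+k_*}{\epsilon}\Big).$$

### 4.2 Leading Constant One

In an exponential family, one can resample the data given a sufficient statistic without knowing the parameter. This remains exact after adding noise, provided that the noise law is exponentially tilted by the same parameter. The next lemma splits tilted noise into an ordinary Laplace variable, which provides privacy, and a remainder, which `PrivSelect` can simulate.

**Lemma 7.** *For $|t|<1$, let $h_t(w)=\frac{1-t^2}{2}e^{tw-|w|}$ and*
$$\nu_t(dw)=\frac{1-t^2}{4}\,\delta_0(dw)+\Big(1-\frac{(t-\operatorname{sgn}w)^2}{4}\Big)h_t(w)\,dw .$$
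*Then $\nu_t$ is a probability measure, and $\nu_t*\mathrm{Lap}(1/2)$ has density $h_t$.*

Let $\Delta=4R/\epsilon$, and let $\theta_I(g)$ be the coefficient vector of $\Pi_I\log(1+g/p)$ in the basis $(\varphi_{I,j})_j$. For $y=(y_1,\dots,y_m)$, write $S(y)=\big(\sum_i\varphi_{I,j}(y_i)\big)_{I,j}$.

> **Algorithm 3:** `PrivResample`
>
> **Input:** records $X=(X_1,\dots,X_m)$ and $4N$ further records.
>
> 1. Run `PrivSelect` on the further records, with $\rho=\epsilon$ and $\pi_{I,g}=\bigotimes_j\nu_{\Delta\theta_{I,j}(g)}$. Obtain $p$ and $\widehat x\in\mathbb R^{kR}$.
> 2. Put $\widetilde S=S(X)+\Delta(\widehat x+W)$, where $W$ has independent $\mathrm{Lap}(1/2)$ coordinates.
> 3. Define $\widetilde p=\exp(\Pi_I\log p)$ on each cell $I$.
>
> **Output:** a draw $y$ from the density proportional to $\prod_i\widetilde p(y_i)\,\exp(-\|\widetilde S-S(y)\|_1/\Delta)$.

**Theorem 8** (Upper Bound). *For every $m\ge1$,*
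$$n^*(m,\alpha,\epsilon,0)\le m+C\min\Big\{\frac{k_*}{\epsilon^2},\ \frac{\sqrt{mk_*}+k_*}{\epsilon}\Big\}.$$

### 4.3 Optimality

**Theorem 9** (Lower Bound). *There is a constant $\alpha_0>0$ such that, for all $m\ge1$ and $\alpha\le\alpha_0$,*
$$n^*(m,\alpha,\epsilon,\delta)\ge c\min\Big\{\frac{\sqrt{mk_*}+k_*}{\epsilon},\ \frac{\sqrt m}{\delta}\Big\}.$$
*Moreover, for every $\eta\in(0,1)$ and all $m\ge m_0(\eta)$, every $(m,1/2)$-sampler, private or not, uses more than $(1-\eta)m$ records.*

*Proof sketch.* Perturb the uniform density by about $k_*$ bumps with random signs. A real sample is correlated with the signs of the cells it occupies. Privacy limits the dependence of the output on each sign, and at most about $\min\{m,k_*\}$ cells are occupied. An $L_1$ Poincaré inequality combines these two facts. The two cases of the minimum give the two privacy terms. ∎

**Corollary 10** (Sample Complexity). *For all $m\ge1$, $\alpha\le\alpha_0$ and $0\le\delta\le\epsilon/k_*$,*
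$$n^*(m,\alpha,\epsilon,\delta)\asymp m+\frac{\sqrt{mk_*}+k_*}{\epsilon}.$$
*In particular, fix $\alpha\le\alpha_0$ and $\delta=0$.*

1. *When $n\epsilon$ is sufficiently large, the largest $m$ attainable from $n$ records has order*
$$(n\epsilon)^{2s/d}\quad\text{if }s\le d/2,\qquad\min\{n,(n\epsilon)^{4s/(2s+d)}\}\quad\text{if }s>d/2 .$$
2. *As $m\to\infty$, we have $n^*/m\to1$ if $\epsilon\,m^{(2s-d)/(4s)}\to\infty$, and $n^*/m\to\infty$ if $\epsilon\,m^{(2s-d)/(4s)}\to0$.*

*Proof.* Combine Theorems 8 and 9. For bounded $m$, the first bound of Theorem 9 already gives $n^*\ge cm$. Both special cases follow by substituting $k_*\asymp m^{d/(2s)}$. ∎

For example, Lipschitz densities on $[0,1]$ need order $m+m^{3/4}/\epsilon$ records at fixed accuracy. Estimating such a density to accuracy $m^{-1/2}$ needs order $m^{3/2}$ records even without privacy.

## 5. Discussion

Corollary 10 determines the sample complexity of strong multi-sampling over $\mathcal F$, and shows that allowing a small $\delta$ does not change its order. The privacy cost is $\sqrt{mk_*}/\epsilon$ when a typical cell receives many synthetic records, and $k_*/\epsilon$ when most cells receive none.

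The result has some limitations. Assumption (A.2) is used throughout, and we do not treat densities that vanish. The constants in the privacy terms are large, and we make no running-time claim for the last step of `PrivResample`. When $k_*/\epsilon^2\ll m$, we identify the leading term of $n^*$ but not the exact order of $n^*-m$. Sharp rates under Gaussian or concentrated DP, especially when $k_*\gg m$, are left for future work.

## Appendix A. Proofs and Technical Details

### A.1 Proofs for Section 3

The constant $k_0$ is chosen last, large enough for every statement below that is made for large $k$.

**Proof of Lemma 2.** Work with the Poisson counts. This costs $e^{-N/3}\le e^{-k/3}$ in probability.

Each estimated moment $RY_{Q,j}/(N|Q|)$ is unbiased for $\mu_{Q,j}(f)\le L$. By (3), $N|Q|\ge v(\rho^{-2}+(\rho\epsilon)^{-1})$. Bernstein's inequality and the Laplace tail show that the error of this estimate exceeds $\rho v^{-1/4}$ with probability at most
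$$2e^{-cN|Q|\rho^2v^{-1/2}}+e^{-c\epsilon N|Q|\rho v^{-1/4}}\le3e^{-c\sqrt v}.$$
There are at most $Rk$ moments, and $v\ge2^{-d}k^{\kappa/(2\sigma)}$. Hence all the estimates are this accurate with probability at least $1-Ck^{-\sigma}$.

On that event, (2) and (3) give
$$\|p-f\|_\infty\le C\rho v^{-1/4}+C(v/k)^\sigma\le C\rho\big(k^{-\kappa/(8\sigma)}+k^{-\kappa/2}\big).$$
Take $\gamma=\frac12\min\{\kappa/(8\sigma),\kappa/2\}$. For large $k$ the right side is at most $\rho k^{-\gamma}$, and $p$ is not replaced by $1$. ∎

**Proof of Theorem 4.** By (B.3), for each $q\ge2$,
$$
\mathbb Eu_I^q\le C_q\omega,\qquad\mathbb Ee^{c_1Z_I}\le C.\tag{5}
$$
Let $D$ be a constant that bounds $\mathbb EZ_I^2$. Set
$$T=\lceil(2\sigma+1)/\gamma\rceil,\qquad\Lambda=2e^L+1,$$
$$\Gamma=\max\{4C_0/c_1,\ 8C_0(T+1)^R(2\Lambda)^T\},\qquad A=2DRT\Gamma^2 .$$

*Step 1: the algorithm is well defined and private.* The final cubes are disjoint and light, so the weights in step 5 sum to at most $1$.

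By (3), $N_I\ge\Gamma^2Z_I^2(\rho^{-2}+(\rho\epsilon)^{-1})$. Therefore $t_I\le\epsilon/2$ and $N_It_I^2\le1$, which give
$$
\frac{\Gamma Z_I}{2\rho}\le|\zeta_I|\le\frac{\Gamma Z_I}{\rho},\qquad0\le-\operatorname{Re}\zeta_I\le\frac12 .\tag{6}
$$
Since $0\le\mu_{Q_I,j}(p)\le2L$, we get $|\xi_{I,j,l}|\le\Lambda$.

If $\|z\|_\infty\le1/2$, then $|\log(1+z_j)|\le1$. By (2) and (6), the polynomial in the definition of $G_I(z)$ has norm at most $2C_0\rho/(\Gamma Z_I)\le c_1\rho/2$. By (B.2), the two log-likelihood ratios have absolute values summing to at most $2C_0/\Gamma\le1$.

Thus $G_I$ is holomorphic near this closed polydisc and is bounded on it by $4C_0/\Gamma$. Cauchy's estimate gives
$$
|c_{I,\beta}|\le(4C_0/\Gamma)\,2^{|\beta|}.\tag{7}
$$
It follows that $|\widehat H_I|\le(4C_0/\Gamma)(T+1)^R(2\Lambda)^T\le1/2$ for every database.

The data are accessed only through two calls to `PrivCount` on disjoint batches, so the algorithm is $\epsilon$-DP.

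*Step 2: bias of the coins.* Fix a good pilot. Replace the second set of counts by independent Poisson variables, at cost $e^{-N/3}$.

Let $\mathcal G$ be the event that all roots are light and $\max_IZ_I\le k^{\gamma/2}$. For any fixed collection of at most $a$ cells, (5) and the Marcinkiewicz–Zygmund inequality give, for every $q\ge1$,
$$
P\Big(\sum Z_J^2>\tfrac32Da\Big)\le C_qa^{-q}.\tag{8}
$$
Apply this to the roots with $q$ large, and use the exponential moment in (5) for the maximum. This yields $P(\mathcal G^c)\le Ck^{-\sigma}$.

Condition on proposals in $\mathcal G$. Write $\mathbb E'$ for expectation over the noisy counts. Put
$$y_j=\mu_{Q_I,j}(f-p),\qquad g_I=P_{Q_I}[y]=\Pi_{Q_I}f-p .$$
The last equality holds because $p$ is a polynomial of degree at most $r$ on $Q_I$.

The count in bin $(I,j,l)$ has mean $N_I\mu_{Q_I,j}(f)$. The Poisson and Laplace characteristic functions therefore give
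$$\mathbb E'\xi_{I,j,l}=e^{\zeta_Iy_j}-1=:z_j .$$
By (6), $|\zeta_Iy_j|\le\Gamma k^{-\gamma/2}$. For large $k$, we thus have $\|z\|_\infty\le2\Gamma k^{-\gamma/2}\le1/4$ and $G_I(z)=H_I(g_I)\in\mathbb R$.

By independence, $\mathbb E'\widehat H_I=\operatorname{Re}\sum_{|\beta|\le T}c_{I,\beta}z^\beta$. Bounding the tail of the series by (7),
$$
|\mathbb E'\widehat H_I-H_I(g_I)|\le Ck^{-\gamma T/2}\le Ck^{-\sigma-1/2}.\tag{9}
$$

Now let $g_I^0=\Pi_If-p$. Both $g_I$ and $g_I^0$ have norm at most $C_0\rho k^{-\gamma}$ on $I$. By (B.2) and Cauchy's estimate, $\ell_I(x;\cdot)$ is $2U_I(x)/\rho$-Lipschitz on the ball of radius $c_1\rho/2$. On $\mathcal G$, the log-likelihood ratios of both proposals at $g_I$ and $g_I^0$ are at most $C_0k^{-\gamma/2}$ in absolute value. Hence (2) gives
$$
|H_I(g_I)-H_I(g_I^0)|\le\frac{Cu_I}{\rho}\|\Pi_{Q_I}f-\Pi_If\|_I\le\frac{Cu_I}{\rho}V_I^\sigma k^{-\sigma}.\tag{10}
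$$

*Step 3: size of the final cubes.* Suppose that $V_I=2^da$, where $a\ge1$ is a power of $2^d$. Then the ancestor of $I$ with $2^da$ cells has a child that is not light. So either $Z_I^2>Da/2$, or the cells of that child other than $I$ have $\sum Z_J^2>3Da/2$.

The second event is independent of $(x_I,x_I')$. By (8) and a union bound over the children,
$$P(\mathcal G,\ V_I=2^da\mid x_I,x_I')\le C_qZ_I^{2q}a^{-q}.$$
Take $q=2\sigma+1$ and sum over $a$. With (5), this gives
$$
\mathbb E\big[\mathbf 1_{\mathcal G}u_I^2V_I^{2\sigma}\big]\le C\,\mathbb E\big[u_I^2Z_I^{2q}\big]\le C\omega .\tag{11}
$$

*Step 4: comparison with ideal coins.* Consider the procedure that uses the same proposals but replaces $\widehat H_I$ by $H_I(g_I^0)$, clamped to $[-1,1]$, and never stops early. Its outputs are independent across cells.

Clamping preserves antisymmetry in $(x_I,x_I')$. For large $k$, it occurs only when $Z_I>k^{\gamma/2}$. By the calculation (4) and by (5), the output in cell $I$ is within
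$$\mathbb E\big[e^{C_0k^{-\gamma}Z_I}\mathbf 1\{Z_I>k^{\gamma/2}\}\big]\le Ce^{-ck^{\gamma/2}}$$
of $\pi_{I,g_I^0}$ in total variation. The sum over cells is at most $Ck^{-\sigma}$.

Given proposals in $\mathcal G$, the actual coins are also independent, because different cells use different bins. Their success probabilities are $(1+\mathbb E'\widehat H_I)/2\in[1/4,3/4]$. The Kullback–Leibler divergence of the ideal coins from the actual coins is therefore at most
$$C\sum_I\big(\mathbb E'\widehat H_I-H_I(g_I^0)\big)^2 .$$
By (9)–(11), the expectation of this quantity on $\mathcal G$ is at most $Ck^{-2\sigma}(1+k\omega/\rho^2)$. Apply Pinsker's and Jensen's inequalities, and add $P(\mathcal G^c)$. ∎

### A.2 Proofs for Sections 4.1 and 4.2

**Proof of Proposition 6.** We first simulate a Poisson process with intensity $\lambda f$, where $\lambda\ge1$, to accuracy $\eta\in(0,1]$.

Let $k$ be the smallest power of $2^d$ that is at least $C_2(\lambda/\eta^2)^{1/(2\sigma)}$, where $C_2\ge k_0$ is a large constant. Put
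$$M=\lambda/k,\qquad\rho=\min\{1,M^{-1/2}\},\qquad\omega=\min\{1,M\}.$$
Then $k\omega/\rho^2=\lambda$. Since $\sqrt\lambda k^{-\sigma}\le1$, the second condition in (3) holds.

For a point configuration $x$ in $I$, with $\#x$ points, the log-likelihood ratio is
$$\ell_I(x;g)=\sum_{y\in x}\log\big(1+g(y)/p(y)\big)-\lambda\int_Ig .$$
With $c_1=b/4$, we have $|g/p|\le1/2$. This gives (B.1) and holomorphy. We check the remaining conditions in two cases.

- If $M\le1$, then (B.2) holds with $U_I=C(\#x+M)$. The count $\#x$ is Poisson with mean at most $2LM$, so $\mathbb EU_I^2e^{c_1U_I}\le CM$.
- If $M>1$, use $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, and expand $g$ in the basis $(\varphi_{I,j})_j$. Then (B.2) holds with
$$U_I=C\Big(\frac{\#x}{M}+\frac1{\sqrt M}\sum_j\Big|\sum_{y\in x}\frac{\varphi_{I,j}(y)}{p(y)}-\lambda\int\varphi_{I,j}\Big|\Big).$$
The identity $\mathbb E\exp(\sum_{y\in x}h(y))=\exp(\lambda\int_Ip\,(e^h-1))$ shows that each term has bounded exponential moments of every fixed order. Hölder's inequality gives (B.3).

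By Lemma 2 and Theorem 4, the union of the outputs is within $C\sqrt\lambda k^{-\sigma}$ of the Poisson process with intensity $\lambda\Pi_If$ on each cell. The divergence of this process from the one with intensity $\lambda f$ is at most
$$\lambda\sum_I\int_I(\Pi_If-f)^2/f\le C\lambda k^{-2\sigma}.$$
The total error is thus at most $\eta$ when $C_2$ is large. By (3), the number of records is at most $C(\lambda+(\sqrt{\lambda k}+k)/\epsilon)$.

It remains to obtain exactly $m$ points. Let $J=\lfloor\log(1/\alpha)/m\rfloor$. On disjoint batches, make runs $i=0,\dots,J$ with $\lambda=8m$ and $\eta_i=2^i\alpha/4\le1$. From the first run that has at least $m$ points, return $m$ of them, drawn without replacement. If there is no such run, return a fixed database.

An exact Poisson run has fewer than $m$ points with probability at most $e^{-3m}$, and otherwise it yields exactly $f^{\otimes m}$. So the error $e_i$ of the procedure started at run $i$ satisfies $e_i\le\eta_i+e^{-3m}e_{i+1}$, with $e_{J+1}\le1$. Hence
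$$e_0\le\frac{\alpha}{4(1-2e^{-3})}+\alpha^3\le\alpha .$$

Run $i$ has at most $Ck_*2^{-i/\sigma}$ cells, so the privacy terms in the sample sizes sum geometrically. Finally, $(J+1)m\le m+\log(1/\alpha)\le m+Ck_*$. ∎

**Proof of Lemma 7.** The measure $\nu_t$ is nonnegative because $|t-\operatorname{sgn}w|<2$. As distributions,
$$h_t''=(t-\operatorname{sgn}w)^2h_t-(1-t^2)\delta_0,$$
so $\nu_t=h_t-h_t''/4$. Its Fourier transform at $u$ is $(1+u^2/4)\widehat h_t(u)$, which equals $1$ at $u=0$. The transform of $\mathrm{Lap}(1/2)$ is $(1+u^2/4)^{-1}$. ∎

**Proof of Theorem 8.** Let $k$ be the smallest power of $2^d$ that is at least $C_2k_*$, for a large constant $C_2\ge k_0$. Then $\sqrt mk^{-\sigma}\le C_2^{-\sigma}\alpha$.

If $m<k/\epsilon^2$, then $m\le\sqrt{mk}/\epsilon\le k/\epsilon^2$, and Proposition 6 gives the result. So assume $m\ge k/\epsilon^2$, and run `PrivResample` with $N=\lceil2Ak/\epsilon^2\rceil$. Condition (3) holds because
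$$k^{-\sigma}/\epsilon\le\sqrt{m/k}\,k^{-\sigma}\le k^{-1/2}.$$
The algorithm uses at most $m+Ck/\epsilon^2$ records, and $k/\epsilon^2\le\sqrt{mk}/\epsilon$.

*Regularity.* For small $c_1$, the map $\theta_I$ is holomorphic on $\|g\|_I<c_1\epsilon$, and $|\Delta\theta_{I,j}(g)|\le C\|g\|_I/\epsilon\le1/4$. Moreover,
$$\log\frac{d\nu_t}{d\nu_0}(w)=\log(1-t^2)+tw+\mathbf 1\{w\ne0\}\log\Big(1+\frac{2t\operatorname{sgn}w-t^2}{3}\Big).$$
This is holomorphic for $|t|\le1/4$ and is bounded there by $C(1+|w|)|t|$. So the family is $(\epsilon,1)$-regular, with $\pi_I=\nu_0^{\otimes R}$ and $U_I(x)=C(1+\|x\|_1)$, once $c_1$ is small enough for (B.3).

*Privacy.* The statistic $S$ has sensitivity at most $2R$. The records $X$ enter only through $S(X)+\Delta W$, whose noise has scale $2R/\epsilon$. The other records enter only through `PrivSelect`.

*Accuracy.* Fix a good pilot. Let $\theta=(\theta_I(\Pi_If-p))_I$ and $\varphi=(\varphi_{I,j})_{I,j}$. Let $\widetilde f$ be the probability density proportional to $\widetilde p\,e^{\theta\cdot\varphi}$.

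On $I$ we have $\widetilde p\,e^{\theta\cdot\varphi}=\exp(\Pi_I\log\Pi_If)$. By (A.1) and (A.2), $\|\log f\|_{C^s}\le C$. Applying (2) to $f$ and to $\log f$ gives $\|\log\widetilde f-\log f\|_\infty\le Ck^{-\sigma}$. By tensorization of the Hellinger distance,
$$
\mathrm{TV}(f^{\otimes m},\widetilde f^{\otimes m})\le C\sqrt mk^{-\sigma}.\tag{12}
$$

Replace the law of $X$ by $\widetilde f^{\otimes m}$, and replace the law of $\widehat x$ by its target in Theorem 4. The second replacement costs at most $C(1+\sqrt k/\epsilon)k^{-\sigma}\le C\sqrt mk^{-\sigma}$.

By Lemma 7, the noise $\Delta(\widehat x+W)$ now has density proportional to $\exp(\theta\cdot w-\|w\|_1/\Delta)$, and it is independent of $X$. The joint density of $(X,\widetilde S)$ at $(x,z)$ is therefore proportional to
$$\prod_i\widetilde p(x_i)\,e^{\theta\cdot S(x)}e^{\theta\cdot(z-S(x))}e^{-\|z-S(x)\|_1/\Delta}
=e^{\theta\cdot z}\prod_i\widetilde p(x_i)\,e^{-\|z-S(x)\|_1/\Delta}.$$
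So the last step of the algorithm samples exactly from the conditional law of $X$ given $\widetilde S$. Its output has law $\widetilde f^{\otimes m}$.

Apply (12) once more, and add the failure probability of the pilot. The total error is at most $C\sqrt mk^{-\sigma}$, which is at most $\alpha$ for large $C_2$. ∎

### A.3 Proofs for Section 4.3

We use the $L_1$ Poincaré inequality on the discrete cube (Ben Efraim and Lust-Piquard, 2008). For $\theta$ uniform on $\{-1,1\}^K$ and any real function $F$,
$$
\mathbb E|F-\mathbb EF|\le C\,\mathbb E\Big(\sum_j|F(\theta)-F(\theta^j)|^2\Big)^{1/2}.\tag{13}
$$
Here $\theta^j$ is $\theta$ with coordinate $j$ flipped, and $C$ is an absolute constant. We also need a version of a lemma of Karwa and Vadhan (2018).

**Lemma 11.** *Let $\mathrm{TV}(f,f')\le t$. Let $Q,Q'$ be the output laws of an $(\epsilon,\delta)$-DP mechanism on $n$ independent draws from $f$ and $f'$, respectively. With $\epsilon'=2\epsilon nt$, every event $E$ satisfies*
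$$Q(E)\le e^{\epsilon'}Q'(E)+e^{\epsilon'}n\delta t .$$

*Proof.* Change the law of one record at a time. Let $h(x)$ be the probability of $E$ when that record equals $x$. Privacy gives $\sup h-\inf h\le2\epsilon\inf h+\delta$. Therefore
$$\int hf\le\int hf'+t(\sup h-\inf h)\le(1+2\epsilon t)\int hf'+\delta t .$$
Iterate this $n$ times. ∎

**Proof of Theorem 9.** Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$, that changes sign under $x_1\mapsto1-x_1$. Put $\tau=\int\psi^2$.

Divide $[0,1]^d$ into $K$ equal cubes. Let $\psi_j$ be the copy of $\psi$ on cube $j$, with the same height. For $\theta\in\{-1,1\}^K$, define
$$\psi_\theta=\sum_j\theta_j\psi_j,\qquad f_\theta=1+a\psi_\theta .$$
There is a constant $c_2>0$ such that $f_\theta\in\mathcal F$ whenever $0<a\le c_2K^{-\sigma}$.

*The privacy terms.* Take $a=128\alpha/(\tau\sqrt m)$, and let $K$ be the largest $d$-th power of an integer with $a\le c_2K^{-\sigma}$. For small $\alpha_0$, we have $\sqrt m\,a\le1/2$, $K\ge1$ and $K\asymp k_*$.

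Let $\theta$ be uniform. Let $\mathbb P$ be the law of $(\theta,Y)$ when $Y\sim f_\theta^{\otimes m}$. Let $\mathbb Q$ be its law when $Y$ is the output of a private $(m,\alpha)$-sampler on $n$ draws from $f_\theta$.

Let $J(Y)$ be the set of cubes that contain a point of $Y$, so $|J(Y)|\le m\wedge K$. Let $\mathcal K$ be the Markov kernel that redraws the signs in $J(Y)$ uniformly. Since $\mathrm{TV}(\mathbb P,\mathbb Q)\le\alpha$,
$$
\mathrm{TV}(\mathbb P,\mathcal K\mathbb P)\le2\alpha+\mathrm{TV}(\mathbb Q,\mathcal K\mathbb Q).\tag{14}
$$

To bound the left side from below, use the statistic $\sin\big(m^{-1/2}\sum_i\psi_\theta(Y_i)\big)$. Its mean under $\mathcal K\mathbb P$ is zero by symmetry. Its mean under $\mathbb P$ is $\operatorname{Im}(B_1+\mathrm iB_2)^m$, where
$$B_1=\int\cos\frac{\psi}{\sqrt m}\in\Big[1-\frac1{2m},1\Big],\qquad B_2=a\int\psi\sin\frac{\psi}{\sqrt m}\in\Big[\frac{a\tau}{2\sqrt m},\frac a{\sqrt m}\Big].$$
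We have $B_1^m\ge1/2$, and the angle $m\arctan(B_2/B_1)$ lies in $[\tau\sqrt m\,a/4,\,1]$. So the mean is at least $\tau\sqrt m\,a/16$, and
$$
\mathrm{TV}(\mathbb P,\mathcal K\mathbb P)\ge\tau\sqrt m\,a/32=4\alpha .\tag{15}
$$

For the right side of (14), we claim that
$$
\mathrm{TV}(\mathbb Q,\mathcal K\mathbb Q)\le Cna\Big(\frac{\epsilon\sqrt{m\wedge K}}{K}+\delta\Big).\tag{16}
$$
This is trivial if $\epsilon'=2\epsilon na/K>1$, so assume $\epsilon'\le1$.

Let $q_\theta$ be the output density under $f_\theta$ with respect to a common dominating measure $\nu$. Pointwise,
$$|q_\theta-q_{\theta^j}|\le2\epsilon'q_\theta+r_{\theta,j},\qquad r_{\theta,j}=(q_\theta-e^{\epsilon'}q_{\theta^j})_++(q_{\theta^j}-e^{\epsilon'}q_\theta)_+ .$$
Since $\mathrm{TV}(f_\theta,f_{\theta^j})\le a/K$, Lemma 11 gives $\int r_{\theta,j}\,d\nu\le6n\delta a/K$.

For each $y$, apply (13) in the coordinates $J(y)$, holding the other signs fixed. This gives
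$$
\begin{aligned}
2\,\mathrm{TV}(\mathbb Q,\mathcal K\mathbb Q)&=\int\mathbb E_\theta\big|q_\theta(y)-\mathbb E_{\theta_{J(y)}}q_\theta(y)\big|\,\nu(dy)\\
&\le C\int\mathbb E_\theta\Big[2\epsilon'\sqrt{m\wedge K}\,q_\theta(y)+\sum_jr_{\theta,j}(y)\Big]\nu(dy),
\end{aligned}
$$
which proves (16).

Combine (14)–(16) and divide by $a$ to get
$$\sqrt m\le Cn\big(\epsilon\sqrt{m\wedge K}/K+\delta\big).$$
The first assertion follows, since $K\sqrt m/\sqrt{m\wedge K}=\max\{K,\sqrt{mK}\}$.

*The leading term.* By adding unused records, it suffices to rule out $n=\lfloor(1-\eta)m\rfloor$. Now fix a $d$-th power $K$, take $a=\sqrt{K/(\tau m)}$, and let $m\to\infty$. Eventually $f_\theta\in\mathcal F$ for all $\theta$.

From $m$ real draws, estimate $\theta_j$ by the sign of $\sum_i\psi_j(Y_i)$. After division by $\sqrt{m\tau/K}$, these sums converge jointly to independent $N(\theta_j,1)$ variables. The number of wrong signs therefore converges in law to $\mathrm{Binomial}(K,\Phi(-1))$, where $\Phi$ is the standard normal distribution function.

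Given $n$ real draws $X$, the signs are independent under the posterior, with log-odds $2\sum_i\operatorname{artanh}(a\psi_j(X_i))$. Choosing the more likely value of each sign thus minimizes the number of errors in stochastic order, among all randomized rules. By the same central limit argument, this number converges in law to $\mathrm{Binomial}(K,\Phi(-\sqrt{1-\eta}))$.

Let $E$ be the event that the sign estimator errs on a fraction of coordinates below $\frac12(\Phi(-1)+\Phi(-\sqrt{1-\eta}))$. Choose $K$ large in terms of $\eta$. For all large $m$, the event $E$ has probability above $0.9$ when the estimator is applied to $m$ real draws. It has probability below $0.1$ when the estimator is applied to the output of any mechanism on $n$ draws. Hence the mechanism has error above $1/2$ at some $f_\theta$. ∎

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2024). On the statistical complexity of sample amplification. *Annals of Statistics*.

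Barber, R. F. and Duchi, J. C. (2014). Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*.

Ben Efraim, L. and Lust-Piquard, F. (2008). Poincaré type inequalities on the discrete cube and in the CAR algebra. *Probability Theory and Related Fields*.

Boedihardjo, M., Strohmer, T., and Vershynin, R. (2024). Private measures, random walks, and synthetic data. *Probability Theory and Related Fields*.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Chen, Y.-W., Pasupathy, R., and Awan, J. (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.

Cheu, A. and Nayak, D. (2025). Differentially private multi-sampling from distributions. *ALT*.

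Ding, R., He, Y., and Zhu, Y. (2026). Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Ghazi, B., Hu, X., Kumar, R., and Manurangsi, P. (2023). On differentially private sampling from Gaussian and product distributions. *NeurIPS*.

Iverson, V., Kamath, G., and Mouzakis, A. (2025). Optimal differentially private sampling of unbounded Gaussians. *COLT*.

Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*.

Koufogiannis, F., Han, S., and Pappas, G. J. (2016). Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*.

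Lalanne, C., Garivier, A., and Gribonval, R. (2023). About the cost of central privacy in density estimation. arXiv:2306.14535.

Raskhodnikova, S., Sivakumar, S., Smith, A., and Swanberg, M. (2021). Differentially private sampling from distributions. *NeurIPS*.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.

Wasserman, L. and Zhou, S. (2010). A statistical framework for differential privacy. *Journal of the American Statistical Association*.

Zare Moayedi, R., Yassaee, M. H., and Ebrahimi, J. B. (2026). Optimal private Gaussian multi-sampling. arXiv:2611.30146.
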